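# On the Clarke Subdifferential of a Minimal Time Function when the Enlargement of the Target Set is Convex or Regular

Claude

*Autonomous unpublished manuscript*

Bounkhel expressed the Clarke subdifferential of a minimal time function $T_{S,\Omega}$ at $\bar x\notin S$ through the normal cone to the enlargement $S(r)$, $r=T_{S,\Omega}(\bar x)$. His results require convexity of $S$ or directional regularity of $T_{S,\Omega}$. We study how far these assumptions can be replaced by assumptions on $S(r)$ alone. Throughout, $\Omega$ is closed, bounded and convex with $0\in\operatorname{int}\Omega$, and the normal cone at $\bar x$ is nonzero.

In $\mathbb R^n$, convexity of $S(r)$ suffices for all closed targets if and only if $\Omega$ satisfies a geometric condition comparing its caps with its faces. Smooth bodies and strictly convex bodies satisfy this condition, and polytopes of dimension at least two do not. In the plane, the same condition decides whether normal regularity of $S(r)$ near $\bar x$ suffices. We show by an example that it does not do so in $\mathbb R^3$. In any normed space, normal regularity at $\bar x$ alone suffices if and only if the polar of $\Omega$ is weak* locally uniformly rotund. In $\ell_1$ we construct a set whose enlargement is a half-space, while the Clarke subdifferential of its distance function at a boundary point of that half-space is the whole dual ball.

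*Keywords:* Minimal time function, enlargement, Clarke subdifferential, normal regularity, convex body

*Mathematics Subject Classification:* 49J52, 52A20, 46B20

## 1. Introduction

Let $E$ be a real normed vector space, let $\Omega\subset E$ be closed, bounded and convex with $0\in\operatorname{int}\Omega$, and let $S\subset E$ be nonempty and closed. The minimal time function with dynamics $\Omega$ and target $S$ is

$$T_{S,\Omega}(x):=\inf\{t>0: S\cap(x+t\Omega)\ne\emptyset\}.\tag{1}$$

When $\Omega$ is the unit ball, this is the distance function $d_S$. For $\bar x\notin S$ put $r:=T_{S,\Omega}(\bar x)$ and $S(r):=\{T_{S,\Omega}\le r\}$. Our subject is the formula

$$\partial^C T_{S,\Omega}(\bar x)=N^C(S(r);\bar x)\cap\{x^*\in E^*:\sigma_\Omega(-x^*)=1\},\tag{2}$$

where $\sigma_\Omega$ is the support function of $\Omega$.

Working in topological vector spaces, Bounkhel proved (2) for convex targets and weakly compact dynamics [3, Theorem 3.5]. For nonconvex targets he obtained it when $\bar x$ has a nearest point and $T_{S,\Omega}$ is directionally regular at $\bar x$ [3, Theorem 4.8]. The other hypotheses of that theorem are automatic in our setting. Directional regularity is assumed again in [3, Theorems 5.8(2) and 5.11(3)], which pass from normal regularity of $S(r)$ to subdifferential regularity of $T_{S,\Omega}$. For distance functions, results of this kind go back to Burke, Ferris and Qian [5] and to Bounkhel and Thibault [4].

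In finite dimensions, directional regularity of a Lipschitz function already amounts to Fréchet subdifferential regularity. One would therefore like to assume regularity of the set only. The difficulty is that $S(r)$ determines $T_{S,\Omega}$ outside $S(r)$, but not inside it.

The Fréchet and proximal analogues of (2) need no regularity [9, 10], and later work has relaxed the interiority and calmness assumptions in such formulas [12, 13]. The right-sided subdifferential of Mordukhovich and Nam [11] avoids the difficulty by discarding the points where $T_{S,\Omega}<r$. The closest positive results known to us concern uniformly Gâteaux differentiable norms. For these, $d_S$ is strictly differentiable at each point outside $S$ where it has a Dini subgradient (Wu and Ye [15]; see also [2]). At points of $S$, Borwein and Fabian [1] showed that in infinite dimensions regularity of a set need not pass to its distance function.

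If $N^C(S(r);\bar x)=\{0\}$, then the right-hand side of (2) is empty and the formula fails trivially. This happens for $S=\{-1,1\}\subset\mathbb R$, $\Omega=[-1,1]$, $\bar x=0$ (compare [11]). We exclude this case. We say that $\Omega$ has one of the following properties if (2) holds for **every** nonempty closed $S$ and every $\bar x\notin S$ with $N^C(S(r);\bar x)\neq\{0\}$ that satisfy the corresponding hypothesis:

- **(Conv)** $S(r)$ is convex;
- **(Loc)** $S(r)$ is normally regular at all its points near $\bar x$;
- **(Pt)** $S(r)$ is normally regular at $\bar x$.

Clearly (Pt) $\Rightarrow$ (Loc) $\Rightarrow$ (Conv). Section 3 characterizes (Conv) in $\mathbb R^n$ by a condition on the caps of $\Omega$. Section 4 shows that (Loc) holds for strictly convex bodies in $\mathbb R^n$, is equivalent to (Conv) in $\mathbb R^2$, and is strictly stronger than (Conv) in $\mathbb R^3$. We do not characterize (Loc) for $n\ge3$. Section 5 characterizes (Pt) in all normed spaces.

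## 2. Notations and Preliminaries

Put $B:=-\Omega$, and let $\rho$ and $\sigma$ be the gauge and the support function of $B$. Write $T:=T_{S,\Omega}$ and $\Sigma:=\{p\in E^*:\sigma(p)=1\}$. Then $T$ is Lipschitz and

$$T(x)=\inf_{s\in S}\rho(x-s),\qquad T(y)\le T(x)+\rho(y-x).$$

By scaling $S$ we always take $r=1$.

For $p\in\Sigma$, the set $F(p):=\{u\in B:p(u)=1\}$ is called a *face*. It is *nontrivial* if it has more than one point. If $\rho(v)=1$, then $\partial\rho(v)=\{q\in\Sigma:q(v)=1\}$. The point $v$ is *smooth* if this set is a singleton, and *singular* otherwise. For $y\notin S$ put

$$V(y):=\{u\in B:y-T(y)u\in S\}.$$

In $\mathbb R^n$, the maps $F$ and $V$ have nonempty compact values and closed graphs, and $S(1)=S+B$. There $|\cdot|$ denotes the Euclidean norm.

The superscripts $P,F,C$ indicate proximal, Fréchet and Clarke objects, as in [3]. A set is *normally regular* at a point if $N^F=N^C$ there. The function $T$ is *directionally regular* at $\bar x$ if its Clarke derivative $T^0(\bar x;\cdot)$ equals its lower Dini derivative. From [10] (see [3, Theorem 5.7]) we have, for $x\notin S$,

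$$\partial^FT(x)=N^F(S(T(x));x)\cap\Sigma,\qquad \partial^PT(x)=N^P(S(T(x));x)\cap\Sigma.\tag{3}$$

Thus, when $S(r)$ is normally regular at $\bar x$, formula (2) is equivalent to $\partial^FT(\bar x)=\partial^CT(\bar x)$. In that case it implies directional regularity.

We also use the upper semicontinuity of $T^0$ [7, Proposition 2.1.1]:

$$x_k\to\bar x,\ \ q_k\in\partial^CT(x_k)\quad\Longrightarrow\quad \limsup_k q_k(h)\le T^0(\bar x;h)\ \text{ for all }h.\tag{4}$$

The next lemma collects standard facts. Part (d) is Šmulian's description of the derivative of a support function.

**Lemma 2.1.**

(a) *If $T(y')=T(y)+\rho(y'-y)$, then $\partial^FT(y')\subset\partial^FT(y)$.*

(b) *If $y\notin S$ and $u\in V(y)$, then $T(y-\theta u)=T(y)-\theta$ for $0\le\theta\le T(y)$, and $u\in F(p)$ for every $p\in\partial^FT(y)$.*

(c) *If $s\in S$ and $\rho(x-s)<\inf_{s'\in S\setminus\{s\}}\rho(x-s')$, then $\partial^CT(x)=\partial\rho(x-s)$.*

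(d) *For $p\in\Sigma$ and $g\in E^*$, the derivative $\sigma'(p;g)$ is the largest limit of $g(u_j)$ along sequences $u_j\in B$ with $p(u_j)\to1$.*

(e) *Let $p,g\in E^*$ be linearly independent, and let $S=(p,g)^{-1}(A)$ with $A\subset\mathbb R^2$ closed. If $\lambda\ge0$, $u_j\in B$, and $(p,g)(y-\lambda u_j)$ converges to a point of $A$, then $T(y)\le\lambda$.*

**Proof.** In (a) we have $T(y+h)-T(y)\ge T(y'+h)-T(y')$ for all $h$. The identity in (b) follows from the triangle inequality, and it gives $p(u)\ge1$. In (c), $T=\rho(\cdot-s)$ near $x$.

For (d), one inequality follows from $\sigma(p+\theta g)\ge p(u_j)+\theta g(u_j)$. For the other, choose $u_j\in B$ with $(p+g/j)(u_j)\ge\sigma(p+g/j)-j^{-2}$. For (e), a linear right inverse of $(p,g)$ shows that $d_S(y-\lambda u_j)\to0$. □

## 3. The case of a convex enlargement

In this section $E=\mathbb R^n$, except in Proposition 3.4 and Corollary 3.6. For $p\in\Sigma$ and $v\in B$ put
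$$\operatorname{cap}(p,v):=\{u\in B:p(u)\ge p(v)\}.$$

**Definition 3.1.** The set $\Omega$ satisfies the *cap condition* if for every $\varepsilon>0$ there is $\lambda>1$ such that $\operatorname{cap}(p,v)$ contains a translate of $\lambda F(p)$ whenever $p,q\in\Sigma$, $|p-q|\ge\varepsilon$ and $v\in F(q)$.

In words, a cap that reaches a point with a substantially different normal must contain a substantially enlarged copy of its face. One may equally use Euclidean unit normals, so the condition is unchanged by translating or reflecting the body. We first describe how it can fail.

**Lemma 3.2.** *The cap condition fails if and only if one of the following holds.*

**(F1)** *Some nontrivial face contains a singular point.*

**(F2)** *There are $p_k\to p$ and $q_k\to q\ne p$ in $\Sigma$, points $v_k\in F(q_k)$, and numbers $\lambda_k>1$ tending to $1$, such that $F(p)$ is a singleton $\{v\}$, the sets $\operatorname{cap}(p_k,v_k)$ shrink to $v$, and $\operatorname{cap}(p_k,v_k)$ contains no translate of $\lambda_kF(p_k)$.*

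**Proof.** If $v\in F(p)$, then $\operatorname{cap}(p,v)=F(p)$. Hence (F1) violates the cap condition, and so does (F2).

Suppose that the condition fails and (F1) does not hold. By compactness there are $p_k\to p$, $q_k\to q\neq p$, $v_k\in F(q_k)$ with $v_k\to v$, and $\lambda_k\downarrow1$, such that $\operatorname{cap}(p_k,v_k)$ contains no translate of $\lambda_kF(p_k)$. It suffices to prove $p(v)=1$. Indeed, $v$ is then singular, so $F(p)=\{v\}$, and the caps shrink to $v$.

Assume $p(v)<1$ and fix $u_0\in F(p)$. The face $F(p)$ is a singleton or consists of smooth points, so $\rho'(u;u-u_0)=0$ for all $u\in F(p)$. By Dini's theorem, for small $\theta>0$ we have $\rho(u+\theta(u-u_0))<1+\theta/2$ on $F(p)$. The set
$$\left\{\frac{u+\theta(u-u_0)}{1+\theta/2}:u\in F(p)\right\}$$
is a translate of $\lambda F(p)$, where $\lambda=(1+\theta)/(1+\theta/2)>1$. For small $\theta$ it lies in $\operatorname{int}B\cap\{p>p(v)\}$. By upper semicontinuity of $F$, the same translation puts $\lambda F(p_k)$ in $\operatorname{cap}(p_k,v_k)$ for large $k$. This is a contradiction. □

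Each alternative requires both a singular point and a nontrivial face. Hence smooth bodies and strictly convex bodies satisfy the cap condition. For $n\ge2$, polytopes satisfy (F1).

The next lemma will also be used in Section 4. Suppose that $C:=S(1)$ is normally regular at its points near $\bar x\in\operatorname{bd}C$. For $z\in\operatorname{bd}C$ near $\bar x$ put
$$N(z):=N^C(C;z)\cap\Sigma=\partial^FT(z).$$
In $\mathbb R^n$, the Clarke normal cone is nonzero exactly at boundary points, and it contains all limits of Fréchet normals [14, Chapter 6]. So $N$ has nonempty compact convex values and a closed graph.

**Lemma 3.3.** *In this situation, assume that (F1) does not hold and that (2) fails at $\bar x$. Then there are $\bar v\in B$, $q\in\Sigma\setminus N(\bar x)$, $x_k\to\bar x$ and $v_k\in V(x_k)$ with the following properties.*

(a) *$V(\bar x)=F(p)=\{\bar v\}$ for every $p\in N(\bar x)$.*

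(b) *The gradients $q_k:=\nabla T(x_k)$ exist and tend to $q$. Moreover $\tau_k:=T(x_k)<1$, and $s_k:=x_k-\tau_kv_k$ satisfies $s_k+v_k\in\operatorname{int}C$.*

(c) *There is a closed ball $W$ centred at $\bar v$ such that*
$$\rho(a-\mu w)\le\rho(a)-\mu/2\quad\text{whenever }\mu\ge0,\ w\in W,\ a-\mu w\in W.\tag{5}$$

(d) *There is a continuous function $\mu(y,w)$, defined for $y$ near $\bar x$ and $w\in W$, such that $y+\mu(y,w)w\in\operatorname{bd}C$. It has the sign of $1-T(y)$, and $|\mu(y,w)|\le2|1-T(y)|$.*

**Proof.** The set $\partial^CT(\bar x)$ is the convex hull of the limits of gradients [7, Theorem 2.5.1], and it strictly contains the convex set $N(\bar x)$. So there are $x_k\to\bar x$ with $q_k=\nabla T(x_k)\to q\notin N(\bar x)$. Choose $v_k\in V(x_k)\subset F(q_k)$. We may assume $v_k\to\bar v\in V(\bar x)\cap F(q)$. Every $p\in N(\bar x)$ satisfies $V(\bar x)\subset F(p)$. Hence $\bar v$ is singular, and (a) follows.

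The points $y_k:=s_k+v_k\in C$ tend to $\bar x$. If $\tau_k\ge1$, then $T(y_k)=1$ and Lemma 2.1(a) gives $q_k\in\partial^FT(y_k)$. If $\tau_k<1$ and $y_k\in\operatorname{bd}C$, the same lemma gives $N(y_k)\subset\{q_k\}$. In either case $y_k\in\operatorname{bd}C$ and $q_k\in N(y_k)$. Since $N$ has a closed graph, this happens only finitely often, which proves (b).

Choose $W$ so small that $\zeta(w)\ge1/2$ whenever $w,w'\in W$ and $\zeta\in\partial\rho(w')$. The subgradient inequality at $a-\mu w$ gives (5).

By (a), the sets $T(y)V(y)$ shrink to $\bar v$ as $y\to\bar x$. Thus (5) gives $T(y-\mu w)\le T(y)-\mu/2$ for $y$ near $\bar x$, $w\in W$ and small $\mu\ge0$. In other words, near $\bar x$ the function $T$ increases at rate at least $1/2$ in every direction of $W$. The unique small solution of $T(y+\mu w)=1$ has the properties in (d). □

Our first construction places isolated points in the target so that they affect $T$ arbitrarily close to $\bar x$, but do not affect $S(1)$. In a normed space $E$, call $(p,v_k,q_k)$ a *defect* of $B$ if
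$$p\in\Sigma,\quad \rho(v_k)=1,\quad q_k\in\partial\rho(v_k),\quad p(v_k)\to1,$$
and $(q_k)$ has a weak* cluster point $q\ne p$.

**Proposition 3.4.** *Let $E$ be a normed space and let $(p,v_k,q_k)$ be a defect. Assume that $\sigma$ is not Gâteaux differentiable at $p$. Then there is a closed set $S$ such that $S(1)=\{p\le0\}$, $T(0)=1$, and $T$ is not directionally regular at $0$. Moreover, $\partial^CT(x_m)=\partial\rho(v_{k_m})$ for some $x_m\to0$ and $k_1<k_2<\cdots$.*

**Proof.** Choose $g$ with $\sigma'(p;g)+\sigma'(p;-g)>0$. Then $p$ and $g$ are independent. After adding a multiple of $p$ to $g$ and scaling, we have $\sigma'(p;\pm g)=1$. Lemma 2.1(d) gives $u_j^\pm\in B$ with $(p,g)(u_j^\pm)\to(1,\pm1)$. Put
$$S_0:=\{p\le-1,\ |g|\ge1\},\qquad T_0:=T_{S_0,\Omega}.$$
By Lemma 2.1(e), $T_0\le1$ on $\{p\le0\}$. Consequently every closed $S$ with $S_0\subset S\subset\{p\le-1\}$ satisfies $S(1)=\{p\le0\}$ and $T(0)=1$.

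We claim that there is $d$ with
$$p(d)=-1,\qquad |g(d)|<1,\qquad q(d)>-1.$$
Otherwise $q-p\le0$ on the cone $\{p+g\le0,\ p-g\le0\}$, so $q-p=a(p+g)+b(p-g)$ with $a,b\ge0$. Evaluating at $u_j^\pm$ and using $\sigma(q)\le1$ gives $a=b=0$, which is false. Passing to a subsequence, we may therefore assume that $q_k(d)\ge c-1$ for all $k$, with $c\in(0,1)$.

Next, $T_0(td)>1-t$ for $0<t<1$. If not, there are $u_j\in B$ and $\lambda_j\to\lambda\in[0,1-t]$ with $td-\lambda_ju_j\in S_0$. Applying $p$ gives $\lambda=1-t$ and $p(u_j)\to1$. Then Lemma 2.1(d) yields
$$\limsup_j|g(td-\lambda_ju_j)|\le t|g(d)|+1-t<1,$$
a contradiction.

We now choose points $s_m$ with $p(s_m)<-1$ by induction. Take $t_m\in(0,c/2)$ such that $t_m\le t_j/2$ and $p(s_j)<-1-t_m$ for all $j<m$. Put $x_m:=t_md$ and choose
$$1-t_m<\tau_m<\min\{T_0(x_m),\,1-t_m+t_m^2\}.$$
Then take $k_m>k_{m-1}$ with $\tau_mp(v_{k_m})>1-t_m$, and put $s_m:=x_m-\tau_mv_{k_m}$.

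For $j<m$ we have $\rho(x_m-s_j)\ge p(x_m-s_j)>1$. For $j>m$ we have
$$\rho(x_m-s_j)\ge q_{k_j}(x_m-s_j)\ge(t_m-t_j)(c-1)+1-t_j\ge1-t_m+\tfrac c2t_m>\tau_m.$$
Let $S$ be the closure of $S_0\cup\{s_m:m\ge1\}$. Lemma 2.1(c) gives $\partial^CT(x_m)=\partial\rho(v_{k_m})$. By (4), $T^0(0;d)\ge c-1$. On the other hand, $(T(t_md)-T(0))/t_m\to-1$. □

We can now say exactly when convexity of $S$ in [3, Theorem 3.5(1)] can be weakened to convexity of $S(r)$, for convex bodies in $\mathbb R^n$.

**Theorem 3.5.** *Let $E=\mathbb R^n$. Then $\Omega$ has property (Conv) if and only if it satisfies the cap condition. If the condition fails, there is a counterexample to (2) at a boundary point of $S(r)$ in which $S(r)$ is a half-space or a compact convex body with $C^1$ boundary.*

**Proof.** *Sufficiency.* Suppose that the cap condition holds, $C=S(1)$ is convex, and (2) fails at $\bar x\in\operatorname{bd}C$. Take the objects of Lemma 3.3. We shall find a point of $S$ that is reached from $x_k$ in time less than $\tau_k$.

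Choose a compact convex neighbourhood $P$ of $N(\bar x)$ in $\mathbb R^n$ such that $p(\bar v)>0$ for $p\in P$ and $q\notin\widehat P:=\{p/\sigma(p):p\in P\}$. The cap condition gives $\delta>0$ such that, for all large $k$ and all $p\in\widehat P$, some vector $b_k(p)$ satisfies
$$(1+\delta)F(p)-\delta b_k(p)\subset\operatorname{cap}(p,v_k).$$
These vectors are bounded by a constant $M$ independent of $k$ and $p$.

Fix a large $k$, drop it from the notation, and put $t:=1-\tau$. For $|b|\le M$ define
$$z(b):=x+tb+\mu(x+tb,\bar v)\bar v\in\operatorname{bd}C.$$
As $k\to\infty$, these points tend to $\bar x$ uniformly in $b$. We may therefore assume that $t<\delta\tau$ and that, for all $|b|\le M$,
$$N(z(b))\subset P,\qquad x-z(b)+V(z(b))\subset W.\tag{6}$$

We approximate $b(\cdot)$ by continuous maps, using the usual partition of unity device (compare [6]). For $j\ge1$, cover $\widehat P$ by finitely many relatively open sets $O_i\ni p_i$ on which $|p-p_i|<1/j$ and $F(p)$ lies within $1/j$ of $F(p_i)$. With a subordinate partition of unity $(\psi_i)$, put $\beta_j(p):=\sum_i\psi_i(p)b(p_i)$. For $p\in\widehat P$ and $u\in F(p)$, the point $w=(1+\delta)u-\delta\beta_j(p)$ satisfies, uniformly,
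$$\rho(w)\le1+O(1/j),\qquad p(w)\ge p(v)-O(1/j).$$

By Kakutani's theorem, the map $p\mapsto N\big(z(\beta_j(p/\sigma(p)))\big)$ has a fixed point $p^j$ in $P$. It lies in $\Sigma$. Choose $u^j\in V(z(\beta_j(p^j)))\subset F(p^j)$ and let $j\to\infty$ along a subsequence. We obtain $b$ with $|b|\le M$, a point $z=z(b)=x+tb+\mu\bar v$, and $p\in N(z)$, $u\in V(z)$ such that
$$(1+\delta)u-\delta b\in\operatorname{cap}(p,v).\tag{7}$$

We claim that $\mu>0$. Put $\eta:=1-p(v)\ge0$. By (7), $p(b)\le1+\eta/\delta$. Since $C$ is convex and contains $s+B$,
$$p(z)\ge p(s)+1=p(x)+t+\tau\eta.$$
Therefore $\mu\,p(\bar v)\ge(\tau-t/\delta)\eta$, which proves the claim if $\eta>0$. If $\eta=0$, then $s+v\in\operatorname{int}C$ gives the strict inequality $p(z)>p(s+v)=p(x)+t$, and again $\mu>0$.

By (7) and $t/\tau<\delta$, the point $(u-tb)/\tau=u+(t/\tau)(u-b)$ belongs to $B$. Since $z-u\in S$, relations (5) and (6) give
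$$\tau=T(x)\le\rho(x-z+u)=\rho(u-tb-\mu\bar v)\le\tau-\mu/2,$$
a contradiction.

*Necessity.* Under (F1), take a singular point $v$ of a nontrivial face $F(p)$ and $q\in\partial\rho(v)\setminus\{p\}$. The constant sequences form a defect, and $\sigma$ is not differentiable at $p$. So Proposition 3.4 applies.

Assume (F2). The faces $F(p_k)$ are nontrivial, so $p_k\ne p$, and the diameters $d_k$ of the caps are positive and tend to $0$. We first build a smooth convex body with flat pieces normal to the $p_k$. We pass to subsequences without changing notation.

Write $\ell_k:=p_k/p_k(v)=p+\varepsilon_kg_k$, where $0<\varepsilon_k\to0$, $|g_k|=1$ and $g_k(v)=0$. We may assume $g_k\to g$. Since $p$ and $g$ are independent, there is a bounded sequence $(h_k)$ with $p(h_k)=0$ and $g_k(h_k)=1$. Put
$$\alpha_k:=\sqrt{d_k},\qquad c_k:=2\alpha_kh_k-\varepsilon_k\alpha_kv,\qquad Q_k:=\{y:|y-c_k|\le3d_k,\ \ell_k(y)\le\varepsilon_k\alpha_k\}.$$
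As $\ell_k(c_k)=\varepsilon_k\alpha_k$, the set $Q_k$ is a half-ball centred at $c_k$.

For large $k$ we have $g_k>\alpha_k$ on $Q_k$, and hence $p<0$ on $Q_k$. Fix such a $k$. For all sufficiently large $j$ we then have $\ell_j<0$ on $Q_k$. Also $\ell_k<\varepsilon_k\alpha_k$ on $Q_j$, because the $Q_j$ shrink to $0$. Along a suitable subsequence, all the $Q_k$ therefore lie in
$$K_0:=\{y:|y|\le1,\ \ell_k(y)\le\varepsilon_k\alpha_k\text{ for all }k\}.$$
Note that $0\in K_0\subset\{p\le0\}$.

Let $K$ be the sum of $K_0$ and the Euclidean unit ball. Put $s_k:=c_k+p_k/|p_k|$ and $\bar s:=p/|p|$, so that $s_k\to\bar s$ and $\bar s$ maximizes $p$ on $K$. The body $K$ lies in the half-space $\Pi_k:=\{p_k\le p_k(s_k)\}$ and coincides with it within distance $3d_k$ of $s_k$. The half-balls $Q_k+p_k/|p_k|$ shrink to $\bar s$ and do not contain it, so we may assume that they are pairwise disjoint.

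Put $\tau_k:=1/\lambda_k$, $x_k:=s_k+\tau_kv_k$ and
$$H_k:=(x_k-\tau_kB)\cap\Pi_k=x_k-\tau_k\operatorname{cap}(p_k,v_k).$$
This compact set contains $s_k$, has diameter at most $d_k$, and contains no translate of $-F(p_k)$. By compactness it has an open neighbourhood $U_k$, lying within distance $2d_k$ of $s_k$, that contains no such translate either. Define the compact set
$$S:=\Big(K\setminus\bigcup_kU_k\Big)\cup\{s_k:k\ge1\}.$$

We claim that $S+B=K+B$. Otherwise some nonempty convex set $L=K\cap(z-B)$ misses $S$. The sets $K\cap U_k$ are disjoint and relatively open, so $L$ lies in a single $U_k$. The convex set $\Pi_k\cap(z-B)$ coincides with $L$ within distance $3d_k$ of $s_k$, while $L$ lies within distance $2d_k$. Hence the two sets are equal. But $\Pi_k\cap(z-B)$ contains $z-F(p_k)$, which contradicts the choice of $U_k$.

Thus $S(1)=K+B$ is a convex body with $C^1$ boundary. At its boundary point $\bar x:=\bar s+v$, the right-hand side of (2) is $\{p\}$. The closed set $S\setminus\{s_k\}$ misses $x_k-\tau_kB$, so $q_k\in\partial^CT(x_k)$ by Lemma 2.1(c). Since $x_k\to\bar x$, (4) gives $q\in\partial^CT(\bar x)$, and (2) fails. □

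In infinite dimensions the failure can be as large as the Lipschitz constant allows.

**Corollary 3.6.** *There is a closed set $S\subset\ell_1$ such that $S(1)=\{x:\sum_ix_i\le0\}$ and $\partial^Cd_S(0)$ is the closed unit ball of $\ell_\infty$.*

**Proof.** Apply Proposition 3.4 with $p=(1,1,\dots)$, the unit vectors $v_k=e_k$, and the coordinate functionals $q_k$. Given an element of the dual ball, replace its $k_m$-th coordinate by $1$. The resulting functionals belong to $\partial\rho(e_{k_m})=\partial^Cd_S(x_m)$ and converge weak* to the given element. Now use (4). □

The cap condition is quantitative: it is not determined by the arrangement of faces and singular points.

**Example 3.7.** Let $0<a_k<b_k$ and $b_{k+1}=a_k/2$. Let $m(\xi)$ be the Lebesgue measure of $[0,\xi]\setminus\bigcup_k[a_k,b_k]$. Consider a planar convex body bounded by the graph of $\xi\mapsto\int_0^\xi m$ over $[0,2b_1]$ and by a strictly convex arc, with the origin as its only singular point. Let $\Omega$ be a translate of this body with $0\in\operatorname{int}\Omega$. Then *$\Omega$ has (Conv) if and only if $\sup_k b_k/a_k<\infty$.*

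Indeed, the edges lie over the intervals $[a_k,b_k]$, so (F1) does not hold. The line containing the $k$-th edge passes at most $a_k^2/2$ below the corner. At $b_k+t$, for $0\le t\le b_k$, it passes $t^2/2$ below the graph. Hence the cap cut off by the parallel chord through the corner projects onto an interval $[0,c_k]$ with $b_k\le c_k\le b_k+a_k$.

If $b_k/a_k$ is unbounded, then $c_k/(b_k-a_k)\to1$ along a subsequence, and the cap condition fails. If $b_k/a_k$ is bounded, these ratios stay away from $1$. In (F2), the points $v_k$ would eventually be at the corner or on the other arc, so their caps would contain the corresponding chords. Thus (F2) is impossible.

## 4. The case of a nonconvex enlargement

We now assume only that $S(r)$ is normally regular near $\bar x$. The following theorem removes directional regularity from [3, Theorem 4.8] under this assumption, for classes of dynamics that need not be smooth.

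**Theorem 4.1.**

(1) *Every strictly convex $\Omega\subset\mathbb R^n$ has property (Loc).*

(2) *For $\Omega\subset\mathbb R^2$, property (Loc), property (Conv) and the cap condition are equivalent.*

**Proof.** By Theorem 3.5, in Part (2) we only need to deduce (Loc) from the cap condition. In both parts (F1) does not hold. Suppose that (Loc) fails, and take the objects of Lemma 3.3. We consider large $k$ and write $x,\tau,s,v$ for $x_k,\tau_k,s_k,v_k$.

The map $w\mapsto\operatorname{conv}V(x+\mu(x,w)w)$ sends $W$ into itself. Kakutani's theorem gives
$$z=x+tw\in\operatorname{bd}C,\qquad 0<t\le2(1-\tau),\qquad w\in\operatorname{conv}V(z).$$
Choose $p\in N(z)$, so that $w\in F(p)$. As $k\to\infty$ we have $z\to\bar x$. Hence $|p-q_k|\ge\varepsilon$ for a fixed $\varepsilon>0$, and $F(p)$ shrinks to $\bar v$.

If $w\in V(z)$, then $T(x)=1-t$, and Lemma 2.1(a) gives $p=q_k$, which is impossible. For strictly convex $\Omega$ we have $V(z)=F(p)=\{w\}$, so Part (1) is proved.

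Now let $n=2$. Since $w\notin V(z)$, it lies strictly between two points $u_1,u_2\in V(z)$. Thus $F(p)$ is an edge, and it has no singular point. As $v\in F(q_k)$ and $q_k\ne p$, it follows that $p(v)<1$.

The point $x$ is interior to the triangle $\Delta$ with vertices $z$, $z-u_1$, $z-u_2$. The point $s$ is not, because $T>0$ on $\operatorname{int}\Delta$. So $[x,s]$ meets $\operatorname{bd}\Delta$ at some $y=x-\theta v$ with $0<\theta\le\tau$.

Suppose that $y=z-\kappa u_i$ with $0\le\kappa<1$. Then $T(y)=1-\kappa$ and $y=s+T(y)v$. Hence
$$z-s=\kappa u_i+(1-\kappa)v\in V(z)\subset F(p),$$
which contradicts $p(v)<1$. Therefore $y$ lies on the side $[z-u_1,z-u_2]$. This gives $\theta p(v)=1-t$, and so
$$0<c:=\frac{1-t}{\tau}\le p(v)<1.$$

The point $z-w=x-(1-t)w$ of that side is interior to $x-\tau B$. Its endpoints belong to $S$, so they are not interior. Hence the line through that side meets $x-\tau B$ in a subset of the side. If $l(a)$ denotes the length of $B\cap\{p=a\}$, we obtain
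$$l(c)\le|u_1-u_2|/\tau\le l(1)/\tau.$$

As $k\to\infty$, we have $l(1)\to0$, whereas $l(0)$ stays bounded away from $0$. Since $l$ is concave, it follows that $l(a)\le l(c)$ for $c\le a\le1$. Thus $\operatorname{cap}(p,v)$ contains no translate of $\lambda F(p)$ with $\lambda>1/\tau$. Since $\tau\to1$, this contradicts the cap condition. □

Part (2) does not extend to dimension three. The idea is to let a concave part of the target follow a ruled part of $\operatorname{bd}\Omega$. The holes can then be much narrower than the caps of $\Omega$.

**Theorem 4.2.** *There are $\Omega\subset\mathbb R^3$ with property (Conv), a closed set $S$, and $\bar x\in\operatorname{bd}S(1)$, such that $S(1)$ is the hypograph of a $C^1$ function and (2) fails at $\bar x$.*

**Proof.** *The dynamics.* In coordinates $(\xi,\eta,\zeta)$ put
$$h(\xi,\eta):=\xi^2+\big((\xi^2+\eta^2-\xi)^+\big)^{4/3},\qquad \Omega_0:=\{\zeta\ge h(\xi,\eta)\}\cap\{\xi^2+\eta^2+\zeta^2\le4\xi\}.$$
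The function $h$ is convex and $C^1$. The point $\bar x:=(\frac12,0,\frac12)$ is interior to $\Omega_0$, and we set $\Omega:=\Omega_0-\bar x$. The origin is a singular point of $\Omega_0$.

A boundary segment of $\Omega_0$ lies on the graph of $h$, and both summands of $h$ are affine along it. Hence the nontrivial faces are the segments
$$F_\mu:=\{(\mu,\eta,\mu^2):\eta^2\le\mu-\mu^2\},\qquad0<\mu<1,$$
with outer normals $(2\mu,0,-1)$. They lie in the open ball, as does their limit $(1,0,1)$, so all these points are smooth. This excludes (F1).

In (F2), the faces would be $F_\mu$ with $\mu\to0$. The corresponding points $v=(\xi,\eta,\zeta)$ would tend to $0$. They would eventually lie on the sphere, because $h$ is $C^1$ and the limiting normals differ. The depth of the cap through $v$ is
$$D:=\zeta-2\mu\xi+\mu^2\ge(\xi-\mu)^2+\big((\xi^2+\eta^2-\xi)^+\big)^{4/3}.$$
If $D<\mu^2/4$, then $|\xi-\mu|<\mu/2$ and $0\le\zeta<3\mu^2$. For small $\mu$ this gives $\xi^2+\eta^2-\xi=3\xi-\zeta^2\ge\mu$, and so $D\ge\mu^{4/3}$, a contradiction.

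Hence $D\ge\mu^2/4$, and the cap contains $F_{3\mu/2}$. The ratio of the lengths of $F_{3\mu/2}$ and $F_\mu$ tends to $\sqrt{3/2}$. This excludes (F2), so $\Omega$ has (Conv).

*The enlargement.* For $k\ge1$ put $a_k:=2^{-k}$, $\tau_k:=1-a_k$ and $\gamma_k:=\tau_k^{-1}-\tau_k$. Given $\delta_k>0$, put $l_k:=2\delta_k/\gamma_k$ and
$$\psi_k(\xi):=\big(\delta_k+\tau_kl_k-\tau_k|\xi-a_k-l_k|\big)^+.$$
Choose $\delta_k$ so small that $\psi_k$ is supported in $I_k:=(\frac34a_k,\frac54a_k)$ and
$$(\delta_k^2/\gamma_k)^{3/4}+(\delta_k+l_k)^2<\delta_k.\tag{8}$$
The intervals $I_k$ are disjoint. The function $\psi:=\sum_k\psi_k$ is Lipschitz, with $0\le\psi<1$ and $|\psi'|<1$ almost everywhere. Since the $\tau_k$ increase,
$$\psi(a_k+t)\le\delta_k+\tau_kt\quad(t\ge0),\qquad\text{with equality for }t\le l_k.\tag{9}$$

Put $\kappa(\xi):=2\int_0^\xi\psi$ and $K:=\{\zeta\le\kappa(\xi)\}$. The function $\mu\mapsto\kappa(\xi+\mu)-\mu^2$ is strictly concave. It attains its maximum $f(\xi)$ at the unique solution $\mu(\xi)\in[0,1)$ of $\mu=\psi(\xi+\mu)$. This solution is continuous in $\xi$, so $f$ is $C^1$, with $f'=2\mu(\cdot)$. Also $f(0)=0$.

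Put $F_0:=\{0\}$. Since $\Omega_0\subset\{\zeta\ge\xi^2\}$, for $y=(\xi,\eta,\zeta)$ we have
$$(y+\Omega_0)\cap K\ne\emptyset\iff\zeta\le f(\xi)\iff y+F_{\mu(\xi)}\subset K.\tag{10}$$
Call a possibly degenerate segment a *ruling* if it is parallel to the $\eta$-axis and has half-length $(\psi(\xi')-\psi(\xi')^2)^{1/2}$, where $\xi'$ is its first coordinate. The segment in (10) is a ruling.

*The target.* Put $s_k:=(a_k,0,\kappa(a_k))$ and $H_k:=K\cap(s_k+\tau_k\Omega_0)$. Drop the index $k$, and let $s+(t,\eta,\zeta)\in H$. Then $t\ge0$, and (9) gives $\tau h(t/\tau,\eta/\tau)\le2\delta t+\tau t^2$. That is,
$$\tau\left(\frac{(t^2+\eta^2-\tau t)^+}{\tau^2}\right)^{4/3}\le2\delta t-\gamma t^2\le\frac{\delta^2}{\gamma}.$$
It follows that $t\le l$. By (8) and (9),
$$\eta^2\le\tau t+(\delta^2/\gamma)^{3/4}<\psi(a+t)-\psi(a+t)^2.$$
Thus the compact set $H_k$ lies in $I_k\times\mathbb R^2$ and contains no ruling. Limits of rulings are rulings, so some open neighbourhood $U_k\subset I_k\times\mathbb R^2$ of $H_k$ contains none either.

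Define the closed set $S:=(K\setminus\bigcup_kU_k)\cup\{s_k:k\ge1\}$. By connectedness, every ruling contained in $K$ meets $S$. Hence (10) gives
$$S(1)=\bar x+\{\zeta\le f(\xi)\},$$
and the right-hand side of (2) at $\bar x$ is a singleton.

The points $x_k:=s_k+\tau_k\bar x$ tend to $\bar x$. The set $x_k+\tau_k\Omega=s_k+\tau_k\Omega_0$ misses the closed set $S\setminus\{s_k\}$. By Lemma 2.1(c) and (4), $\partial^CT(\bar x)\supset\partial\rho(\bar x)$. This set is not a singleton, because $\bar x$ is a singular point of $B=\bar x-\Omega_0$. □

## 5. Applications to normal and subdifferential regularity in normed spaces

In this section $E$ is an arbitrary normed space. Regularity of $S(r)$ is assumed at $\bar x$ only, as in [3, Theorems 5.8(2) and 5.11(3)].

**Definition 5.1.** The polar of $\Omega$ is *weak\* locally uniformly rotund* (W\*LUR) if $q_k\to p$ weak* whenever $p,q_k\in\Sigma$ and $\sigma(p+q_k)\to2$.

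In $\mathbb R^n$ this says that $\Sigma$ contains no segment, that is, $\Omega$ is smooth. We need a counterpart of Proposition 3.4 for directions in which $\sigma$ is differentiable.

**Proposition 5.2.** *Let $(p,v_k,q_k)$ be a defect. Suppose that for some $g\in E^*$ the function $m(\theta):=\sigma(p+\theta g)-1$ satisfies $m'(0)=0$ and $m(\theta)>0$ for $\theta>0$. Then there is a closed set $S$ with $T(0)=1$ and*
$$N^P(S(1);0)=N^C(S(1);0)=\mathbb R_+p,$$
*such that $T$ is Fréchet differentiable but not directionally regular at $0$.*

**Proof.** Passing to a subsequence, we may assume that $q_k(h)\ge p(h)+1$ for some $h$ and all $k$. The functionals $p,g$ are independent, and $m\ge0$ by convexity. By Lemma 2.1(d), $g(u_j)\to0$ whenever $u_j\in B$ and $p(u_j)\to1$.

Put $G:=\sup_B|g|$ and $\alpha_n:=10^{-n}$ for $n\ge1$. Choose $\theta_n\downarrow0$ in $(0,1)$ such that $m(\pm\theta_n)\le\theta_n\alpha_n/2$ and
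$$u\in B,\ \ p(u)>1-(1+G)\theta_n\quad\Longrightarrow\quad|g(u)|<\alpha_n/2.\tag{11}$$
Define
$$\varphi(\xi):=\sum_n\theta_n(\alpha_n-|\xi-4\alpha_n|)^+,\qquad S_0:=\{p+\varphi\circ g\le-1\},$$
and let $T_0:=T_{S_0,\Omega}$ and $C:=S_0(1)$. Lemma 2.1(e) gives
$$1+p\le T_0\le(1+p+\varphi\circ g)^+.\tag{12}$$

*Step 1: the normal cones of $C$.* By (12), $0\in C\subset\{p\le0\}$, so $p\in N^P(C;0)$.

Let $p(w)<0$. If $y\in C$ is near $0$ and $s\in S_0$ nearly minimizes $\rho(y-s)$, then $p(y-s)/\rho(y-s)$ is near $1$. Hence $g(s)$ is near $0$. The Lipschitz constant of $\varphi$ on $[-\varepsilon,\varepsilon]$ tends to $0$ with $\varepsilon$. Thus $s+tw\in S_0$ for $0<t<t_0$, with $t_0$ independent of such $y$ and $s$. It follows that $y+tw\in C$. So $w$ is Clarke tangent to $C$ at $0$, and $N^C(C;0)\subset\mathbb R_+p$.

In Steps 2 and 3 we fix $n$ and write $\alpha=\alpha_n$, $\theta=\theta_n$. Put
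$$\bar m:=\tfrac12(m(\theta)+m(-\theta))>0,\qquad M:=\theta\alpha-\bar m\ge\theta\alpha/2.$$

*Step 2: if $|g(y)-4\alpha|\le2\alpha$ and $p(y)\le-M$, then $y\in C$.* Put $\xi:=g(y)-4\alpha$. If $|\xi|\ge\alpha/2$, then $\varphi(g(y))\le M$ and (12) applies.

Suppose $|\xi|<\alpha/2$. For $e=\pm1$, take a maximizing sequence $(u_j)$ of $p-e\theta g$ on $B$ with $(p,g)(u_j)\to(p_e,g_e)$. Then $p_e\ge1-G\theta$, so $|g_e|\le\alpha/2$ by (11). Therefore
$$1+p(y)-p_e+\varphi(g(y)-g_e)\le p(y)+\theta\alpha-e\theta\xi-m(-e\theta).$$
The average of the right-hand side over the two signs is $p(y)+M\le0$. For one sign, Lemma 2.1(e) thus gives $T_0(y)\le1$.

*Step 3: the added points.* Put $\tau:=1-\alpha$ and $\xi:=\tau(m(\theta)-m(-\theta))/(2\theta)$, so that $|\xi|\le\alpha/4$. Choose $\beta\in(M,\theta\alpha-\tau\bar m)$. Using a fixed linear right inverse of $(p,g)$, choose $x_n$ with
$$p(x_n)=\tau-1-\beta,\qquad g(x_n)=4\alpha+\xi.$$
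Then $x_n\to0$.

Every $s\in S_0$ satisfies $p(s)+\theta\alpha-e\theta(g(s)-4\alpha)\le-1$ for some sign $e$. For this sign,
$$(1+m(-e\theta))\rho(x_n-s)\ge\tau-\beta+\theta\alpha-e\theta\xi=\tau(1+m(-e\theta))+(\theta\alpha-\tau\bar m-\beta).$$
Hence $T_0(x_n)>\tau$. Since $(p,g)(v_k)\to(1,0)$, we can choose $k_n$ so that $s_n:=x_n-\tau v_{k_n}$ satisfies
$$p(s_n)\le-1-M,\qquad|g(s_n)-4\alpha|\le\alpha/2.$$

We claim that $s_n+B\subset C$. Let $y=s_n+u$ with $u\in B$, so that $p(y)\le-M$. By Step 2 and (12), it remains to consider $g(y)\in[3\alpha_j,5\alpha_j]$ with $j\ne n$. In that case $|g(u)|\ge\alpha_j$, and (11) gives $p(y)\le p(u)-1\le-\theta_j\le-\varphi(g(y))$. So $y\in C$ by (12).

*Step 4: conclusion.* Let $S$ be the closure of $S_0\cup\{s_n:n\ge1\}$. Since $C$ is closed, Step 3 gives $S(1)=C$. Also $1+p\le T\le T_0$. By (12), $T(0)=1$ and $T$ is Fréchet differentiable at $0$ with derivative $p$.

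Write $\tau_n=1-\alpha_n$. For $j\ne n$ we have $p(x_n-s_j)\ge\tau_n-\theta_n\alpha_n$ and $|g(x_n-s_j)|\ge\alpha_n$. If $\rho(x_n-s_j)\le1$, apply (11) to $(x_n-s_j)/\rho(x_n-s_j)$. In all cases we obtain
$$\rho(x_n-s_j)\ge\min\Big\{1,\frac{\tau_n-\theta_n\alpha_n}{1-\theta_n}\Big\}>\tau_n.$$
Lemma 2.1(c) now gives $q_{k_n}\in\partial^CT(x_n)$. By (4), $T^0(0;h)\ge p(h)+1$. □

The implication (i) $\Rightarrow$ (ii) below adapts a classical argument with minimizing sequences (compare [8, 2, 15]). The main point of the theorem is the converse.

**Theorem 5.3.** *Let $E$ be a normed space. The following are equivalent.*

(i) *The polar of $\Omega$ is W\*LUR.*

(ii) *For every nonempty closed $S$ and every $\bar x\notin S$ with $N^F(S(r);\bar x)\ne\{0\}$, the set $\partial^CT(\bar x)$ is a singleton.*

(iii) *$\Omega$ has property (Pt).*

*If they fail, there are $S$ and $\bar x\notin S$ such that $N^P(S(r);\bar x)=N^C(S(r);\bar x)$ is a ray and $T$ is not directionally regular at $\bar x$.*

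**Proof.** (i) $\Rightarrow$ (ii). By (3) there is $p\in\partial^FT(\bar x)$. Fix $h$, and let $y_k\to\bar x$ and $t_k\downarrow0$. Choose $s_k\in S$ with $\rho(y_k-s_k)\le T(y_k)+t_k^2$, and choose $q_k\in\partial\rho(y_k+t_kh-s_k)$. Then
$$T(y_k+t_kh)-T(y_k)\le t_kq_k(h)+t_k^2.$$
The bounded sequence $w_k:=\bar x-s_k$ satisfies $\rho(w_k)\to1$ and $q_k(w_k)\to1$. Uniformly in $k$, as $\theta\downarrow0$,
$$(1-\theta)\rho(w_k)\ge T(\bar x-\theta w_k)\ge1-\theta p(w_k)-o(\theta).$$
Letting $k\to\infty$ and then $\theta\downarrow0$ gives $p(w_k)\to1$. So $\sigma(p+q_k)\to2$, and (i) yields $q_k(h)\to p(h)$. Thus $T^0(\bar x;\cdot)\le p$, and $\partial^CT(\bar x)=\{p\}$.

(ii) $\Rightarrow$ (iii) follows from (3).

Assume now that (i) fails, so that $\dim E\ge2$. We choose $p$ and $(\tilde q_k)$ violating Definition 5.1, together with $g$ such that $\theta\mapsto\sigma(p+\theta g)$ is not affine on any neighbourhood of $0$. If $\Sigma$ contains a segment, extend it to a maximal segment $[p,\tilde q]$, and take $\tilde q_k=\tilde q$ and $g=p-\tilde q$. If $\Sigma$ contains no segment, any violating $p,(\tilde q_k)$ and any $g$ independent of $p$ will do.

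Along a subsequence, $\tilde q_k(h)\ge p(h)+1$ for some $h$. Choose $w_k\in B$ with $p(w_k)\to1$ and $\tilde q_k(w_k)\to1$. Choose positive $\theta_k\to0$ with $1-\tilde q_k(w_k)\le\theta_k^2$, put
$$v_k:=\frac{w_k+\theta_kh}{\rho(w_k+\theta_kh)},$$
and take $q_k\in\partial\rho(v_k)$. Then
$$\theta_kq_k(h)\ge\rho(w_k+\theta_kh)-\rho(w_k)\ge\theta_k\tilde q_k(h)-\theta_k^2.$$
By the Banach–Alaoglu theorem, $(p,v_k,q_k)$ is a defect.

If $\sigma$ is not Gâteaux differentiable at $p$, apply Proposition 3.4. Otherwise replace $g$ by $g-\sigma'(p;g)p$. The convex function $m(\theta)=\sigma(p+\theta g)-1$ then satisfies $m(0)=m'(0)=0$. By homogeneity of $\sigma$ and the choice of $g$, it does not vanish on a neighbourhood of $0$. So it is positive on one of the two open half-lines, and Proposition 5.2 applies to $g$ or to $-g$. Either proposition gives the last assertion of the theorem, and shows that (iii) fails. □

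Together with (3), this settles when the conclusions of [3, Theorems 5.8(2) and 5.11(3)] follow from normal regularity alone, for dynamics with $0$ in their interior.

**Corollary 5.4.** *Let $\Delta\in\{F,P\}$. The implication*
$$N^\Delta(S(r);\bar x)=N^C(S(r);\bar x)\ne\{0\}\quad\Longrightarrow\quad\partial^\Delta T(\bar x)=\partial^CT(\bar x)$$
*holds for all nonempty closed $S$ and all $\bar x\notin S$ if and only if the polar of $\Omega$ is W\*LUR. In $\mathbb R^n$, it holds if and only if $\Omega$ is smooth.*

A strictly convex body with a singular point therefore has (Loc) but not (Pt). In view of Theorems 4.1 and 4.2, the properties (Pt), (Loc) and (Conv) define exactly two classes of dynamics in $\mathbb R^2$, and three distinct classes in $\mathbb R^3$.

## References

[1] J. M. Borwein, M. Fabian: A note on regularity of sets and of distance functions in Banach space, J. Math. Anal. Appl. 182 (1994) 566–570.

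[2] J. M. Borwein, S. P. Fitzpatrick, J. R. Giles: The differentiability of real functions on normed linear space using generalized subgradients, J. Math. Anal. Appl. 128 (1987) 512–534.

[3] M. Bounkhel: On subdifferentials of a minimal time function in Hausdorff topological vector spaces at points outside the target set, J. Convex Analysis 22 (2015) 493–520.

[4] M. Bounkhel, L. Thibault: On various notions of regularity of sets in nonsmooth analysis, Nonlinear Anal. 48 (2002) 223–246.

[5] J. V. Burke, M. C. Ferris, M. Qian: On the Clarke subdifferential of the distance function of a closed set, J. Math. Anal. Appl. 166 (1992) 199–213.

[6] A. Cellina: Approximation of set valued functions and fixed point theorems, Ann. Mat. Pura Appl. 82 (1969) 17–24.

[7] F. H. Clarke: Optimization and Nonsmooth Analysis, Wiley, New York (1983).

[8] S. Fitzpatrick: Metric projections and the differentiability of distance functions, Bull. Austral. Math. Soc. 22 (1980) 291–312.

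[9] Y. He, K. F. Ng: Subdifferentials of a minimum time function in Banach spaces, J. Math. Anal. Appl. 321 (2006) 896–910.

[10] Y. Jiang, Y. He: Subdifferentials of a minimum time function in normed spaces, J. Math. Anal. Appl. 358 (2009) 410–418.

[11] B. S. Mordukhovich, N. M. Nam: Subgradient of distance functions with applications to Lipschitzian stability, Math. Program. 104 (2005) 635–668.

[12] B. S. Mordukhovich, N. M. Nam: Subgradients of minimal time functions under minimal requirements, J. Convex Analysis 18 (2011) 915–947.

[13] N. M. Nam, D. V. Cuong: Subgradients of minimal time functions without calmness, arXiv:1705.07555 (2017).

[14] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin (1998).

[15] Z. Wu, J. J. Ye: Equivalence among various derivatives and subdifferentials of the distance function, J. Math. Anal. Appl. 282 (2003) 629–647.
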